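\documentclass[11pt,leqno]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Cp}{\mathbb{C}_+}
\newcommand{\md}{\,\mathrm{d}}
\newcommand{\bigO}{\mathcal{O}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\arcsinh}{arcsinh}

\title{Smallest Singular Values of Convolution Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how ill-conditioned the Legendre-based matrix of a Volterra convolution operator can be. For kernels of degree at most $M$ and unit $L^2$ norm acting on polynomials of degree at most $N$, where $1\leqslant M\leqslant N$, the least possible value of the smallest singular value is $(M/N)^{2M}\rho^{-N}$ up to a factor $e^{\bigO(M)}$, with $\rho=2.4485\ldots$. For a fixed integrable kernel whose support contains the left endpoint, we express the smallest singular value, up to a factor $e^{o(N)}$, through the zeros of the Laplace transform of the kernel. For such kernels the exponential rate of decay is never faster than $\rho^{-N}$, and an explicit smooth kernel attains this rate.
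\end{abstract}

\noindent\textbf{Key words.} convolution, deconvolution, Volterra equations of the first kind, condition number, Legendre polynomials, Titchmarsh convolution theorem, spectral methods

\smallskip
\noindent\textbf{AMS subject classifications.} 44A35, 45D05, 65R30, 65F35, 41A17

\section{Introduction}
Recovering the input of a causal, time-invariant linear system from its output amounts to inverting a convolution operator of Volterra type. The problem arises in signal processing, in system identification, and in inverse heat conduction, and it is ill-posed \cite{lam}. Restricting the input to polynomials of a given degree makes it well-posed. This article is about the size of the resulting stability constant.

For a kernel $f\in L^1(0,1)$, the convolution operator is
\begin{equation*}
V[f](g)=(f*g)(x)=\int_0^x f(x-t)g(t)\md t,\qquad x\in[0,1].
\end{equation*}
Any other finite interval reduces to this one by an affine map. We write $\|\cdot\|$ for the norm of $L^2(0,1)$ and $\PP_n$ for the complex polynomials of degree at most $n$. If $f\in\PP_M$, then $V[f]$ maps $\PP_N$ into $\PP_{M+N+1}$. In a basis of orthogonal polynomials it is represented by an $(M+N+2)\times(N+1)$ \emph{convolution matrix} $R$. In the orthonormal Legendre basis, the smallest singular value of $R$ is
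\begin{equation*}
\sigma_N(f)=\min_{0\neq g\in\PP_N}\frac{\|f*g\|}{\|g\|}.
\end{equation*}
This definition makes sense for every integrable kernel, in which case $R$ may have infinitely many rows. The worst case among polynomial kernels is measured by
\begin{equation}
\kappa(M,N)=\sup_{0\neq f\in\PP_M}\frac{\|f\|}{\sigma_N(f)}
=\sup_{\substack{0\neq f\in\PP_M\\ 0\neq g\in\PP_N}}\frac{\|f\|\,\|g\|}{\|f*g\|},\label{kappa}
\end{equation}
which is symmetric in $M$ and $N$.

Convolution matrices were constructed by Hale and Townsend \cite{hal} in the Legendre basis and by Xu and Loureiro \cite{xu} in the Chebyshev, Gegenbauer, and Jacobi bases. Explicit formulae for the entries are given in \cite{lou}. Xu and Loureiro point out that $R$ can be used in both directions, to obtain $f*g$ from $g$ and to obtain $g$ from $f*g$. We ask how much the second direction can amplify errors. Later work solves Volterra equations with these and related matrices \cite{hal2,gut,che}. In particular, Gutleb and Olver \cite{gut} prove convergence for a class of first-kind equations through a connection with Toeplitz operators. We know of no previous estimate of $\kappa(M,N)$, nor of $\sigma_N(f)$ for a general kernel.

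Two classical subjects are close to the question. Titchmarsh's convolution theorem \cite{tit} says that $V[f]$ is injective on $L^2(0,1)$ exactly when $0\in\operatorname{supp}f$, that is, when there is no interval $(0,\delta)$ on which $f$ vanishes almost everywhere. It provides no modulus of injectivity. The analogue of \eqref{kappa} for pointwise products in the maximum norm is the subject of the inequalities of Kneser and Gelfond; see \cite{bor}. For discrete convolutions of sparse sequences, a reverse inequality is due to Walk, Jung, and Pfander \cite{wal}. In \eqref{kappa}, the Laplace transform does turn the convolution into a product of polynomials in $1/s$, but the norm is then no longer one of those used for products.

In this article, we show that a single constant governs the problem. Let $\gamma=0.8954\ldots$ be the positive root of
\begin{equation}
\arcsinh(2/\gamma)=\gamma/2+\sqrt{1+\gamma^2/4},
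\qquad\text{and let}\qquad \rho=e^{\gamma}=2.4485\ldots.\label{rho}
\end{equation}
We first prove that, uniformly for $1\leqslant M\leqslant N$,
\begin{equation*}
\kappa(M,N)=(N/M)^{2M}\rho^N e^{\bigO(M)}.
\end{equation*}
Thus $\kappa(M,N)$ has the exact order $N^{2M}\rho^N$ for every fixed $M\geqslant1$, and its exponential rate remains $\rho^N$ as long as $1\leqslant M=o(N)$. We then fix an arbitrary integrable kernel with $0\in\operatorname{supp}f$ and determine $\sigma_N(f)$, up to a factor $e^{o(N)}$, from the zeros of its Laplace transform. It follows that $\sigma_N(f)\geqslant\rho^{-N}e^{-o(N)}$, however flat or oscillatory such a kernel is at the origin, and that $\rho$ cannot be replaced by a smaller number.

The origin of $\rho$ is simple to describe. If the Laplace transform of $f$ vanishes at a point $A$ with $\re A>0$, then $V[f]$ maps $e^{A(x-1)}$ to a function of size $\bigO(e^{-\re A})$. Zeros far to the right are therefore harmful, but only while polynomials of degree $N$ can resolve the exponential. The two effects balance at $A=\gamma N$. The use of exponentials as approximate eigenfunctions is familiar from the theory of pseudospectra \cite{tre}. Most of our work goes into showing that nothing worse can happen, and into measuring the joint effect of $M$ zeros.

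The article proceeds as follows. Section \ref{SEC:res} estimates the resolvent of differentiation on $\PP_n$. Section \ref{SEC:worst} treats the worst kernel of a given degree, and Section \ref{SEC:fixed} treats fixed kernels. The last section lists what remains undetermined. Throughout, $c$ and $C$ are positive constants that may change from line to line. They are absolute unless we say otherwise.

\section{Resolvent of the differentiation matrix}\label{SEC:res}
We begin with the function that describes how well polynomials resolve exponentials. On the open right half-plane $\Cp$, with principal branches, put
\begin{equation}
\psi(\zeta)=\arcsinh\frac2\zeta+\frac\zeta2-\sqrt{1+\frac{\zeta^2}{4}},
\qquad
\Phi(\zeta)=\min\{\re\zeta,\ \re\psi(\zeta)\}.\label{psi}
\end{equation}
Equation \eqref{rho} says that $\psi(\gamma)=\gamma$.

\begin{lemma}[Properties of $\psi$ and $\Phi$]\label{LEM:psi}
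For $\xi>0$ we have $\psi(\xi)\leqslant2/\xi$. On $\Cp$ we have $0<\Phi\leqslant\Phi(\gamma)=\gamma$. For every $\eta>0$, the set $\{\Phi\geqslant\eta\}$ is a compact subset of $\Cp$.
\end{lemma}

\begin{proof}
Let $\tau=\alpha+i\beta=\arcsinh(2/\zeta)$, so that $\alpha>0$ and $|\beta|<\pi/2$. Then $\psi=\tau-\tanh(\tau/2)$. This gives the first claim and shows that $\psi\to0$ as $\zeta\to\infty$, which implies the compactness. It also gives
\begin{equation*}
\re\psi=\alpha-\frac{\sinh\alpha}{\cosh\alpha+\cos\beta}\geqslant\alpha-\tanh\alpha>0.
\end{equation*}
Since $\psi'(\zeta)=\frac12\bigl(1-\sqrt{1+4/\zeta^2}\bigr)$, the function $\psi$ decreases on $(0,\infty)$, and $\im\psi'>0$ in the first quadrant. Hence $\re\psi(\xi+iy)$ decreases in $|y|$, and $\Phi(\xi+iy)\leqslant\min\{\xi,\psi(\xi)\}\leqslant\gamma$.
\end{proof}

We use two Laplace transforms. For an integrable function $h$ on $[0,1]$, we write $\hat h(s)=\int_0^1h(x)e^{-sx}\md x$. For a polynomial $h$, the corresponding capital letter denotes
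\begin{equation*}
H(s)=\sum_{j\geqslant0}h^{(j)}(0)s^{-j-1},
\end{equation*}
which equals $\int_0^\infty h(x)e^{-sx}\md x$ on $\Cp$. For polynomials, $h=f*g$ is equivalent to $H=FG$.

Let $D_n$ denote differentiation on $\PP_n$, and let $e_s(x)=e^{sx}$. For $h\in\PP_n$ and $s\in\Cp$,
\begin{equation}
(s-D_n)^{-1}h(x)=\int_x^\infty e^{s(x-t)}h(t)\md t
=e^{s(x-1)}\int_0^\infty h(1+y)e^{-sy}\md y+\int_x^1e^{s(x-t)}h(t)\md t.\label{split}
\end{equation}
By Young's inequality, the last term has norm at most $\|h\|/\re s$. The first equality also gives
\begin{equation}
H(s)e_s=(s-D_n)^{-1}h+e_s*h,\label{ident}
\end{equation}
which extends to all $s\neq0$ by analytic continuation.

Let $p_k(x)=P_k(2x-1)$ be the shifted Legendre polynomial, so that $\|p_k\|=(2k+1)^{-1/2}$. By \cite[\S10.49]{dlmf},
\begin{equation*}
W_k(s):=\int_0^\infty p_k(1+y)e^{-sy}\md y
=\sum_{j=0}^k\frac{(k+j)!}{(k-j)!\,j!}\,s^{-j-1}
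=\frac{e^{s/2}}{\sqrt{\pi s}}K_{k+1/2}(s/2),
\end{equation*}
where $K_\nu$ is the modified Bessel function. In our notation, Debye's expansion \cite[\S10.41(ii)--(iii)]{dlmf} reads
\begin{equation*}
e^{\nu z}K_\nu(\nu z)=\sqrt{\frac{\pi}{2\nu}}\,\frac{e^{\nu\psi(2z)}}{(1+z^2)^{1/4}}\bigl(1+\bigO(1/\nu)\bigr),\qquad\nu\to\infty,
\end{equation*}
uniformly on compact subsets of $\Cp$. Therefore, for $s/n$ in such a set and $n$ large,
\begin{equation}
W_n(s)=n^{-1}\exp\bigl(n\psi(s/n)+\bigO(1)\bigr),\label{debye}
\end{equation}
where the $\bigO(1)$ term is analytic in $s$ and real for real $s$. The link between Legendre discretizations of differentiation and Bessel functions is well known \cite{dub,kon}, as is the large resolvent of spectral differentiation matrices \cite{tre}. We need the following form, which has the correct power of $n$.

\begin{lemma}[Norm of the resolvent]\label{LEM:res}
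If $s/n$ lies in a compact set $Q\subset\Cp$, then
\begin{equation}
\|(s-D_n)^{-1}\|\leqslant C_Q\,n^{-1}e^{n\re\psi(s/n)}.\label{res1}
\end{equation}
Moreover, for every complex $s$ with $|s|\geqslant r>0$,
\begin{equation}
\|(s-D_n)^{-1}\|\leqslant\|(r-D_n)^{-1}\|,\qquad
\|s(s-D_n)^{-1}D_n^2\|\leqslant r^3\|(r-D_n)^{-1}\|.\label{res2}
\end{equation}
\end{lemma}

\begin{proof}
The relation $p_{k+1}'-p_{k-1}'=2(2k+1)p_k$ gives $W_{k+1}-W_{k-1}=2(2k+1)W_k/s$ for $k\geqslant0$, if we set $W_{-1}=W_0$. Multiplying by $\overline{W_k}$, taking real parts, and summing, we obtain
\begin{equation*}
2\re(1/s)\sum_{k=0}^n(2k+1)|W_k|^2=\re\bigl(W_{n+1}\overline{W_n}\bigr)-|W_0|^2.
\end{equation*}
By \eqref{debye}, the sum is at most $C_Qn^{-1}e^{2n\re\psi(s/n)}$. This sum is the squared norm of the functional $h\mapsto\int_0^\infty h(1+y)e^{-sy}\md y$ on $\PP_n$. Since $\|e^{s(x-1)}\|\leqslant(2\re s)^{-1/2}$ and $\re\psi>0$, \eqref{res1} follows from \eqref{split}.

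In the orthonormal Legendre basis, the entries of $D_n$ are nonnegative. The moduli of the entries of $(s-D_n)^{-1}=\sum_js^{-j-1}D_n^j$ are therefore bounded by the entries of $(r-D_n)^{-1}$. Those of $\sum_js^{-j}D_n^{j+2}$ are bounded by the entries of $r^3(r-D_n)^{-1}$. This proves \eqref{res2}.
\end{proof}

We also use two classical facts about $p\in\PP_n$; see \cite{bor,hil}. The first is the $L^2$ Markov inequality $\|p'\|\leqslant Cn^2\|p\|$. The second is that, for $I=[a,1]$ or $I=[0,1-a]$ with $0\leqslant a<1$,
\begin{equation}
\max_{[0,1]}|p|\leqslant\lambda(a)^n\max_I|p|\leqslant\frac{n+1}{\sqrt{1-a}}\,\lambda(a)^n\|p\|_{L^2(I)},
\qquad\lambda(a)=\frac{1+\sqrt a}{1-\sqrt a}.\label{cheb}
\end{equation}

\section{The worst kernel of a given degree}\label{SEC:worst}
Our first main result determines $\kappa(M,N)$ up to a factor that depends only on the smaller degree.

\begin{theorem}[Worst-case conditioning]\label{THM:worst}
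There are absolute constants $c,C>0$ such that, for all $1\leqslant M\leqslant N$,
\begin{equation}
c^M\Bigl(\frac NM\Bigr)^{2M}\rho^N\leqslant\kappa(M,N)\leqslant C^M\Bigl(\frac NM\Bigr)^{2M}\rho^N.\label{main}
\end{equation}
The lower bound also holds when \eqref{kappa} is restricted to real $f$ and $g$.
\end{theorem}

We prove the two bounds separately. In both proofs the kernel is normalized by $f(0)=1$ and described by the zeros $A_j$ of its transform:
\begin{equation}
F(s)=s^{-M-1}\prod_j(s-A_j),\qquad f(x)=\sum_{k=0}^M(-1)^kE_k\frac{x^k}{k!}.\label{F}
\end{equation}
Here the product has $M$ factors and $E_k$ is the $k$-th elementary symmetric function of the $A_j$.

\subsection{The upper bound}
\begin{proof}[Proof of the upper bound in Theorem \ref{THM:worst}]
Let $h=f*g$, $n=M+N+1$, and $r_0=\gamma n$. Kernels with $f(0)\neq0$ are dense in $\PP_M$, so by continuity and homogeneity we may assume \eqref{F}.

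Suppose first that $M=1$, so that $f=1-Ax$ and $\|f\|\leqslant1+|A|$. If $|A|\leqslant r_0$, we use $G=s^2H/(s-A)$ and $h(0)=0$ to write $g=h'+Ah+A^2e_A*h$. This gives $\|g\|\leqslant Cne^{r_0}\|h\|$. If $|A|\geqslant r_0$, we use $g=-(A-D_n)^{-1}D_n^2h$, and Lemma \ref{LEM:res} gives $|A|\,\|g\|\leqslant Cn^2e^{r_0}\|h\|$. In both cases $\|f\|\,\|g\|\leqslant CN^2\rho^N\|h\|$.

Now let $M\geqslant2$. For $|s|=r\geqslant r_0$, identity \eqref{ident} and Lemma \ref{LEM:res} yield
\begin{equation*}
\|H(s)e_s\|\leqslant\bigl(Cn^{-1}e^{r_0}+r^{-1}e^r\bigr)\|h\|\leqslant Cn^{-1}e^r\|h\|.
\end{equation*}
Since $g=\frac1{2\pi i}\oint_{|s|=r}G(s)e_s\md s$, we obtain
\begin{equation}
\|f\|\,\|g\|\leqslant Cn^{-1}e^r\|h\|\oint_{|s|=r}\frac{\|f\|}{|F(s)|}\,|\mathrm{d}s|.\label{contour}
\end{equation}

We choose the radius by averaging, as in Cartan-type minimum modulus estimates. The mean of $\log^+\bigl(M/\bigl|r-|A_j|\bigr|\bigr)$ over $r\in[r_0,r_0+M]$ is at most $1+\log2$. Hence some $r$ in this interval satisfies $\prod_j\max\bigl\{1,M/\bigl|r-|A_j|\bigr|\bigr\}\leqslant(2e)^M$. On that circle,
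\begin{equation*}
\prod_j|s-A_j|\geqslant(2e)^{-M}\prod_jd_j(s),\qquad d_j(s)=\max\{M,|s-A_j|\}.
\end{equation*}
From \eqref{F} and $M^k/k!\leqslant e^M$, we get $\|f\|\leqslant(e/M)^M\prod_j(M+|A_j|)$. As $M+|A_j|\leqslant2d_j(s)+r$, the inequality of arithmetic and geometric means gives
\begin{equation*}
\frac{\|f\|}{|F(s)|}\leqslant C^M\frac{r^{M+1}}{M^M}\prod_j\Bigl(2+\frac r{d_j(s)}\Bigr)
\leqslant C^M\frac{r^{M+1}}{M^M}\sum_j\Bigl(1+\frac{r^M}{d_j(s)^M}\Bigr).
\end{equation*}
The part of the circle within distance $t$ of $A_j$ has length at most $2\pi t$. Because $M\geqslant2$, it follows that
\begin{equation*}
\oint d_j(s)^{-M}\,|\mathrm{d}s|\leqslant\int_M^\infty Mt^{-M-1}\,2\pi t\md t\leqslant4\pi M^{1-M}.
\end{equation*}
Also $r\geqslant M$, so $r\leqslant M(r/M)^M$. The integral in \eqref{contour} is therefore at most $C^Mr(r/M)^{2M}$. The bound follows from $r\leqslant\gamma N+3M\leqslant4N$.
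\end{proof}

\subsection{The lower bound}
Here we choose $h$ first and obtain $f$ and $g$ by factoring $H$. The kernel receives $M$ zeros close to $\gamma N$, each of which contributes a large exponential to $g$. The zeros have to be selected so that these contributions do not cancel.

\begin{proof}[Proof of the lower bound in Theorem \ref{THM:worst}]
Let $\epsilon>0$ be a small absolute constant. None of the constants below depends on it until it is fixed at the end. If $M>\epsilon N$, then $(N/M)^{2M}\rho^N\leqslant(\epsilon^{-2}\rho^{1/\epsilon})^M$, and the claim follows from $\|f*g\|\leqslant\|f\|\,\|g\|$ after decreasing $c$. We therefore assume $M\leqslant\epsilon N$, which also makes $N$ large.

\emph{Step 1: the polynomial $h$ and the zeros of $H$.} Let $n\in\{N,N+1\}$ be even, and put
\begin{equation*}
h(x)=(1-x)^n-p_n(x).
\end{equation*}
Then $h(0)=0$ and $\|h\|\leqslant2n^{-1/2}$. Consider the disc $|s/n-\gamma|\leqslant1/10$, where $\re s\geqslant0.79n$ and $|s|\leqslant n$. Since $0\leqslant e^{-nx}-(1-x)^n\leqslant nx^2e^{-nx}$ on $[0,1]$, we have $\int_0^1(1-x)^ne^{-sx}\md x=(s+n)^{-1}+\bigO(n^{-2})$. Rodrigues' formula gives $|\hat p_n(s)|\leqslant(|s|/4)^n/n!\leqslant(e/4)^n$. The integral $\int_1^\infty(1-x)^ne^{-sx}\md x=n!\,e^{-s}s^{-n-1}$ is also exponentially small. Thus
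\begin{equation}
\hat h(s)=\frac{1+\bigO(1/n)}{s+n},\qquad
H(s)=U(s)-e^{-s}W_n(s),\qquad U(s)=\frac{1+\bigO(1/n)}{s+n}.\label{hH}
\end{equation}
By \eqref{debye}, we can write $H=U(1-e^{-\Theta})$ with $\Theta(s)=s-n\psi(s/n)+\bigO(1)$. The function $\Theta$ is analytic in the disc and real on the real axis, and $\Theta(\gamma n)=\bigO(1)$. On the concentric disc of half the radius, Cauchy's estimates give
\begin{equation*}
\Theta'(s)=\mu+\bigO\Bigl(\frac{1+|s-\gamma n|}{n}\Bigr),\qquad\Theta''(s)=\bigO(1/n),\qquad
\mu=1-\psi'(\gamma)=1.7235\ldots.
\end{equation*}
So $\Theta$ is univalent on a disc $|s-\gamma n|<cn$, and its image contains a disc about $0$ of radius proportional to $n$. For small $\epsilon$, the curve $Z(t)=\Theta^{-1}(2\pi it)$ is defined for real $|t|\leqslant3M$, and
\begin{equation}
Z(-t)=\overline{Z(t)},\quad Z(t)=\gamma n+\bigO(M),\quad
Z'(t)=\frac{2\pi i}{\mu}+\bigO(\epsilon),\quad Z''(t)=\bigO(1/n).\label{Z}
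\end{equation}
Whenever $t$ is an integer, $Z(t)$ is a zero of $H$.

\emph{Step 2: the factorization.} Let the index $j$ run over $\pm1,\ldots,\pm\lfloor M/2\rfloor$, and also over $0$ if $M$ is odd. Given $\theta_j\in\{-1,0,1\}$ with $\theta_{-j}=-\theta_j$, set
\begin{equation*}
t_j=3j+\theta_j,\qquad A_j=Z(t_j).
\end{equation*}
These are $M$ distinct zeros of $H$, closed under conjugation. They define a real $f\in\PP_M$ by \eqref{F}. As a polynomial in $w=1/s$, $H$ has degree at most $n+1$ and is divisible by $w^2\prod_j(1-A_jw)=wF$. Hence $G=H/F$ is the transform of a real $g\in\PP_N$, and $f*g=h$. By partial fractions,
\begin{equation*}
\frac1{F(s)}=s+\sum_jA_j+\sum_j\frac{q_j}{s-A_j},\qquad
q_j=\frac{A_j^{M+1}}{\prod_{k\neq j}(A_j-A_k)}.
\end{equation*}
Since $h(0)=0$, this means that $g=h'+\bigl(\sum_jA_j\bigr)h+\sum_jq_j\,e_{A_j}*h$. We substitute $(e_A*h)(x)=\hat h(A)e^{Ax}-\int_x^1e^{A(x-t)}h(t)\md t$ and find
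\begin{equation}
\Bigl\|g-\sum_jb_je^{A_j(x-1)}\Bigr\|\leqslant C\Bigl(n^2+\sum_j|q_j|\Bigr),
\qquad b_j=q_j\hat h(A_j)e^{A_j}.\label{g}
\end{equation}
By \eqref{hH} and \eqref{Z},
\begin{equation}
|q_j|\geqslant c^Mn^2(n/M)^{M-1},\qquad|b_j|\geqslant c^Mn^{-1}\rho^n|q_j|.\label{sizes}
\end{equation}

\emph{Step 3: aligning the phases.} Let $b_j^0$ be the value of $b_j$ when all $\theta_k$ are zero, and compare it with the value for a general choice. We have
\begin{equation*}
A_j-A_k=(t_j-t_k)\int_0^1Z'\bigl(t_k+y(t_j-t_k)\bigr)\md y.
\end{equation*}
The sign of $t_j-t_k$ does not depend on the choice. By \eqref{Z}, the integral changes by a factor $1+\bigO(1/n)$, and so do $A_j$ and $\hat h(A_j)$. There are $\bigO(M)$ such factors in $b_j$. The remaining factor $e^{A_j}$ is multiplied by $\exp(2\pi i\theta_j/\mu+\bigO(\epsilon))$. Consequently
\begin{equation*}
\arg b_j=\arg b_j^0+2\pi\theta_j/\mu+\bigO(\epsilon)\pmod{2\pi},
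\end{equation*}
whatever the other $\theta_k$ are. The three angles $0$ and $\pm2\pi/\mu=\pm3.645\ldots$ divide the circle into arcs shorter than $2.64$. For each $j\geqslant1$ we can therefore choose $\theta_j$ so that $|\arg b_j|\leqslant1.32+\bigO(\epsilon)$. The same bound then holds for $b_{-j}=\overline{b_j}$. If $M$ is odd, then $b_0>0$.

For $1-1/n\leqslant x\leqslant1$, the factor $e^{A_j(x-1)}$ has argument $\bigO(\epsilon)$ and modulus at least $1/e$. For small $\epsilon$, all terms $b_je^{A_j(x-1)}$ then lie in the sector $|\arg z|\leqslant1.5<\pi/2$. Taking real parts gives
\begin{equation*}
\Bigl\|\sum_jb_je^{A_j(x-1)}\Bigr\|\geqslant cn^{-1/2}\sum_j|b_j|\geqslant c^Mn^{-3/2}\rho^n\sum_j|q_j|.
\end{equation*}
By \eqref{sizes}, the right-hand side of \eqref{g} is at most $C^M\sum_j|q_j|$. As $1\leqslant M\leqslant\epsilon n$, this is less than half of the last bound once $\epsilon$ is small enough. We fix such an $\epsilon$ and conclude that
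\begin{equation*}
\|g\|\geqslant c^Mn^{-1/2}(n/M)^M\rho^n.
\end{equation*}
Finally, the leading coefficient of $f$ has modulus $\prod_j|A_j|/M!$, and a monic polynomial of degree $M$ has norm at least $\binom{2M}{M}^{-1}(2M+1)^{-1/2}$. Hence $\|f\|\geqslant c^M(n/M)^M$. Together with $\|h\|\leqslant2n^{-1/2}$, this proves the claim.
\end{proof}

Because $(N/M)^M\leqslant e^N$, Theorem \ref{THM:worst} contains a convolution analogue of Gelfond's inequality: $\|f\|\,\|g\|\leqslant C^{M+N}\|f*g\|$ for $f\in\PP_M$, $g\in\PP_N$, and $M,N\geqslant1$. It also carries over to the other Jacobi-family bases of \cite{xu}.

\begin{corollary}[Condition number of $R$]\label{COR:cond}
Let $1\leqslant M\leqslant N$. In the orthonormal Legendre basis, the supremum of $\operatorname{cond}_2(R)$ over nonzero real $f\in\PP_M$ satisfies \eqref{main} with different absolute constants. In a Chebyshev, Gegenbauer, or Jacobi basis with fixed parameters and the standard normalization, the same holds up to a fixed power of $M+N$. In all these bases, the $N$-th root of the supremum tends to $\rho$ when $1\leqslant M=o(N)$.
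\end{corollary}

\begin{proof}
In the orthonormal Legendre basis, Markov's inequality gives $cM^{-2}\|f\|\leqslant\|f*1\|\leqslant\|R\|_2\leqslant\|f\|$. For the other bases, the Euclidean norm of the coefficients of $p\in\PP_n$ is equivalent to $\|p\|$ up to a power of $n+1$. Indeed, the orthonormal Jacobi polynomials grow at most algebraically in the maximum norm, and the normalizing constants grow or decay algebraically \cite[\S\S18.3, 18.14]{dlmf}.
\end{proof}

\textbf{Example 1:} For $f(x)=x$ we have $g=(f*g)''$, and so $\sigma_N(f)\geqslant cN^{-4}$. With $M=1$ and $N$ large, the proof above produces a real number $A=\gamma N+\bigO(1)$ for which $\sigma_N(x-1/A)\leqslant CN^{-2}\rho^{-N}$. A change of size $\bigO(1/N)$ in the kernel thus turns algebraic conditioning into the worst that a linear kernel can have.

\section{Fixed kernels}\label{SEC:fixed}
The kernels of Section \ref{SEC:worst} depend on $N$. We now fix the kernel and assume no smoothness. With $\Phi$ given by \eqref{psi}, define
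\begin{equation*}
\Lambda_N(f)=\sup\bigl\{\Phi(A/N):\ A\in\Cp,\ \hat f(A)=0\bigr\},
\end{equation*}
where the supremum of the empty set is $0$. By Lemma \ref{LEM:psi}, $0\leqslant\Lambda_N(f)\leqslant\gamma$.

\begin{theorem}[Smallest singular value for a fixed kernel]\label{THM:fixed}
If $f\in L^1(0,1)$ and $0\in\operatorname{supp}f$, then
\begin{equation*}
\sigma_N(f)=\exp\bigl(-N\Lambda_N(f)+o(N)\bigr),\qquad N\to\infty.
\end{equation*}
\end{theorem}

The hypothesis on the support enters only through the next lemma. It says that, on the scale $N$, the transform $\hat f$ can be exponentially small only on account of $o(N)$ zeros. The argument uses the canonical factorization, as do the complex-analytic proofs of Titchmarsh's theorem.

\begin{lemma}[Dividing out the zeros]\label{LEM:zeros}
Let $f$ be as in Theorem \ref{THM:fixed}. Let $Q$ and $Q'$ be compact rectangles in $\Cp$, with $Q$ in the interior of $Q'$. Put $B_N(\zeta)=\prod(\zeta-A/N)$, where $A$ runs over the zeros of $\hat f$ in $NQ'$, counted with multiplicity. Then
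\begin{equation*}
\deg B_N=o(N)\qquad\text{and}\qquad\max_{s\in NQ}\Bigl|\frac{B_N(s/N)}{\hat f(s)}\Bigr|\leqslant e^{o(N)}.
\end{equation*}
\end{lemma}

\begin{proof}
The function $\hat f$ is entire, bounded on $\Cp$, and not identically zero. Its canonical factorization \cite[Chapter 11]{dur} therefore has no singular measure on the imaginary axis, and it reads
\begin{equation}
\log|\hat f(s)|=-a\re s+\frac1\pi\int_{\mathbb{R}}\frac{\re s\,\log|\hat f(it)|}{|s-it|^2}\md t-\sum_A\log\Bigl|\frac{s+\bar A}{s-A}\Bigr|.\label{canon}
\end{equation}
Here $a\geqslant0$, the sum is over the zeros in $\Cp$, and
\begin{equation*}
\int_{\mathbb{R}}\frac{\bigl|\log|\hat f(it)|\bigr|}{1+t^2}\md t<\infty,\qquad\sum_A\frac{\re A}{1+|A|^2}<\infty.
\end{equation*}
The function $e^{as}\hat f(s)/(1+s)$ belongs to $H^2(\Cp)$. By the Paley--Wiener theorem, $e_{-1}*f$ vanishes on $(0,a)$, and hence so does $f$. Thus $a=0$.

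In the rest of this proof, constants depend on $Q$ and $Q'$. For $s\in NQ$, the integral in \eqref{canon} has modulus at most $CN\int\bigl|\log|\hat f(it)|\bigr|(N^2+t^2)^{-1}\md t$, which is $o(N)$ by dominated convergence. In the same way,
\begin{equation*}
\Sigma_N:=\sum_A\frac{N\re A}{N^2+|A|^2}=o(N).
\end{equation*}
Each zero in $NQ'$ contributes at least $c$ to $\Sigma_N$, so $\deg B_N=o(N)$. For $A\notin NQ'$ we have $|s-A|\geqslant c(N+|A|)$ and
\begin{equation*}
\log\Bigl|\frac{s+\bar A}{s-A}\Bigr|=\frac12\log\Bigl(1+\frac{4\re s\re A}{|s-A|^2}\Bigr)\leqslant\frac{CN\re A}{N^2+|A|^2}.
\end{equation*}
These zeros contribute at most $C\Sigma_N$ to $\log|B_N(s/N)/\hat f(s)|$. Each of the $o(N)$ zeros in $NQ'$ contributes $\log(|s+\bar A|/N)\leqslant C$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{THM:fixed}]
Write $\Lambda_N=\Lambda_N(f)$. We first bound $\sigma_N(f)$ from above. Fix $\eta>0$. If $\Lambda_N\leqslant\eta$, we use $\sigma_N(f)\leqslant\|f\|_{L^1}$. Otherwise $\Lambda_N=\Phi(A/N)$ for a zero $A$ with $A/N$ in the compact set $\{\Phi\geqslant\eta\}$. By \eqref{split}, the polynomial $g=(A-D_N)^{-1}p_N$ differs from $W_N(A)e^{A(x-1)}$ by at most $1/\re A$ in norm. Since $\hat f(A)=0$,
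\begin{equation*}
\bigl|e^{-A}(f*e_A)(x)\bigr|=\Bigl|e^{-A}\int_x^1f(t)e^{A(x-t)}\md t\Bigr|\leqslant e^{-\re A}\|f\|_{L^1}.
\end{equation*}
With \eqref{debye}, we obtain for large $N$
\begin{equation*}
\frac{\|f*g\|}{\|g\|}\leqslant C_\eta\|f\|_{L^1}N^{1/2}\bigl(e^{-\re A}+e^{-N\re\psi(A/N)}\bigr)\leqslant e^{-N\Lambda_N+o(N)}.
\end{equation*}
As $\eta$ is arbitrary, $\sigma_N(f)\leqslant e^{-N\Lambda_N+o(N)}$.

For the opposite inequality, let $g\in\PP_N$ have $\|g\|=1$, and put $h=f*g$. Fix $0<\delta<1/2$. In what follows, the terms $o(N)$ may depend on $f$ and $\delta$, but not on $g$.

\emph{Step 1: smoothing.} We use the standard cutoff obtained by iterating a box function \cite[\S1.3]{hor}. Let $\phi$ be the $N$-fold convolution power of the uniform probability density on $[0,\delta/N]$. It is supported in $[0,\delta]$, and its Laplace transform is
\begin{equation*}
\chi(s)=\Bigl(\frac{1-e^{-\delta s/N}}{\delta s/N}\Bigr)^N.
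\end{equation*}
With $L=2e^4/\delta$, we have
\begin{equation}
|\chi(s)|\leqslant\min\bigl\{1,\ e^{-4N}(LN/|s|)^N\bigr\},\qquad s\in\Cp.\label{chi}
\end{equation}
Let $u=\phi*g$ on $[0,\infty)$. This function is of class $C^{N-1}$, and its derivatives of orders $0,\ldots,N-1$ vanish at $0$. On $[\delta,\infty)$ it agrees with the polynomial $\chi(D_N)g$.

On the disc $|s|\leqslant N/\sqrt\delta$, the function $1/\chi$ is analytic and bounded by $e^{C\sqrt\delta N}$. On its boundary, $\|(s-D_N)^{-1}\|\leqslant e^{2\sqrt\delta N+o(N)}$ by Lemmas \ref{LEM:psi} and \ref{LEM:res}. Cauchy's formula gives $\|\chi(D_N)^{-1}\|\leqslant e^{C\sqrt\delta N+o(N)}$. Combining this with \eqref{cheb}, we get
\begin{equation}
1=\|g\|\leqslant e^{C\sqrt\delta N+o(N)}\|u\|_{L^2(\delta,1)}.\label{step1}
\end{equation}

\emph{Step 2: an approximate differential equation.} Apply Lemma \ref{LEM:zeros} to the rectangle $Q=\{\delta\leqslant\re\zeta\leqslant L,\ |\im\zeta|\leqslant L\}$ and a slightly larger $Q'$. Write $B=B_N$ and $m=\deg B=o(N)$, and put $v=B\bigl(N^{-1}\frac{\mathrm{d}}{\mathrm{d}x}\bigr)u$. We claim that
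\begin{equation}
\|v\|\leqslant e^{\delta N+o(N)}\bigl(\|h\|+e^{-4N}\bigr).\label{step2}
\end{equation}
The values of $v$ on $[0,1]$ depend only on those of $g$ on $[0,1]$. Hence, for $0\leqslant x\leqslant1$,
\begin{equation*}
v(x)=\frac1{2\pi i}\int_{\re s=\delta N}B(s/N)\chi(s)\hat g(s)e^{sx}\md s.
\end{equation*}
Where $|\im s|\geqslant LN$, we have $|B(s/N)|\leqslant e^{o(N)}\bigl(|s|/(LN)\bigr)^m$ and $|\hat g|\leqslant1$. By \eqref{chi}, this part of the line contributes at most $e^{(\delta-4)N+o(N)}$.

What is left is the left side of the rectangle $NQ$. When $f$ and $g$ are extended by zero outside $[0,1]$, their convolution is supported in $[0,2]$. Splitting its transform at $1$ gives
\begin{equation*}
\hat f\hat g=\hat h+e^{-s}\Xi,\qquad|\hat h|\leqslant\|h\|,\quad|\Xi|\leqslant\|f\|_{L^1}\quad\text{on }\Cp,
\end{equation*}
with $\Xi$ entire. The integrand is thus the sum of
\begin{equation*}
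\frac{B(s/N)}{\hat f(s)}\chi(s)\hat h(s)e^{sx}
\qquad\text{and}\qquad
\frac{B(s/N)}{\hat f(s)}\chi(s)\Xi(s)e^{s(x-1)},
\end{equation*}
both analytic on $NQ$. By Lemma \ref{LEM:zeros}, the first contributes at most $e^{\delta N+o(N)}\|h\|$. For the second, we move the path to the other three sides of $NQ$. There $|s|\geqslant LN$, so $|\chi|\leqslant e^{-4N}$, while $|e^{s(x-1)}|\leqslant1$. Its contribution is at most $e^{-4N+o(N)}$, and \eqref{step2} follows.

\emph{Step 3: solving the differential equation.} We claim that
\begin{equation}
\|u\|_{L^2(\delta,1)}\leqslant e^{(\Lambda_N+C\sqrt\delta)N+o(N)}\|v\|.\label{step3}
\end{equation}
If $m=0$, then $u=v$ and there is nothing to prove. Otherwise, cover the $\zeta$-plane by a square grid. We choose its mesh $\ell$, depending only on $\delta$, so that every square of side $\ell$ meeting $Q'$ lies in a fixed compact subset of $\Cp$, and $\re\zeta$ and $\re\psi$ vary by at most $\delta$ on it. If $d$ is the distance from a given point to the grid lines, the mean of $\log(\ell/d)$ over all translations of the grid is an absolute constant. Some translation therefore satisfies $|B|\geqslant(c\ell)^m=e^{-o(N)}$ on all grid lines.

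Since $u$ solves $B\bigl(N^{-1}\frac{\mathrm{d}}{\mathrm{d}x}\bigr)u=v$ with zero initial data,
\begin{equation*}
u=\sum_Su_S,\qquad u_S=\frac1{2\pi i}\oint_{\partial(NS)}\frac{e_s*v}{B(s/N)}\md s.
\end{equation*}
The sum is over the squares $S$ that contain a zero of $B$, and there are at most $m$ of them. Fix such a square and a zero $A/N\in S$. Young's inequality gives a first bound,
\begin{equation*}
\|u_S\|\leqslant e^{\re A+\delta N+o(N)}\|v\|.
\end{equation*}
For a second bound, let $\tilde v\in\PP_N$ be the polynomial that agrees with $v$ on $[\delta,\infty)$. The Laplace transform of $v$ over $[0,\infty)$ is $B(s/N)\chi(s)G(s)$. Splitting the Laplace integral at $x\geqslant\delta$, as in \eqref{ident}, we find
\begin{equation*}
B(s/N)\chi(s)G(s)e^{sx}=(e_s*v)(x)+(s-D_N)^{-1}\tilde v(x).
\end{equation*}
After division by $B(s/N)$, the left-hand side is analytic on $NS$. Hence
\begin{equation*}
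u_S=-\frac1{2\pi i}\oint_{\partial(NS)}\frac{(s-D_N)^{-1}\tilde v}{B(s/N)}\md s\qquad\text{on }[\delta,1].
\end{equation*}
By \eqref{cheb}, $\|\tilde v\|\leqslant e^{C\sqrt\delta N+o(N)}\|v\|$. Now \eqref{res1} yields
\begin{equation*}
\|u_S\|_{L^2(\delta,1)}\leqslant e^{N\re\psi(A/N)+C\sqrt\delta N+o(N)}\|v\|.
\end{equation*}
The smaller of $\re A$ and $N\re\psi(A/N)$ is $N\Phi(A/N)\leqslant N\Lambda_N$. Summing over $S$ proves \eqref{step3}.

Together, \eqref{step1}, \eqref{step2}, and \eqref{step3} give
\begin{equation*}
1\leqslant e^{(\Lambda_N+C\sqrt\delta)N+o(N)}\bigl(\|h\|+e^{-4N}\bigr).
\end{equation*}
Since $\Lambda_N\leqslant\gamma<1$, the term $e^{-4N}$ contributes at most $1/2$ when $\delta$ is small and $N$ is large. Thus $\sigma_N(f)\geqslant e^{-(\Lambda_N+C\sqrt\delta)N-o(N)}$. As $\delta$ is arbitrary, the proof is complete.
\end{proof}

Let us call $\hat f$ \emph{sectorially finite} if it has only finitely many zeros in each sector $|\arg s|\leqslant\vartheta$ with $\vartheta<\pi/2$.

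\begin{corollary}[Universal rate]\label{COR:univ}
Let $f\in L^1(0,1)$ with $0\in\operatorname{supp}f$. Then
\begin{equation*}
\limsup_{N\to\infty}\sigma_N(f)^{-1/N}\leqslant\rho.
\end{equation*}
Moreover, $\sigma_N(f)^{1/N}\to1$ if and only if $\hat f$ is sectorially finite.
\end{corollary}

\begin{proof}
The first statement follows from $\Lambda_N\leqslant\gamma$. If $\hat f$ is sectorially finite, then for each $\eta>0$ the dilated compact set $N\{\Phi\geqslant\eta\}$ contains no zero when $N$ is large. Hence $\Lambda_N\to0$. Otherwise some sector contains zeros $A_k\to\infty$. For $N_k=\lceil|A_k|\rceil$, the points $A_k/N_k$ stay in a compact subset of $\Cp$, on which $\Phi$ has a positive minimum. So $\Lambda_N$ does not tend to $0$.
\end{proof}

\textbf{Example 2:} The kernel
\begin{equation*}
f(x)=x^{-1/2}e^{-3/x}\cos(4/x)
\end{equation*}
is infinitely differentiable on $[0,1]$. For $\re b>0$ and $s\in\Cp$, we have $\int_0^\infty x^{-1/2}e^{-b/x-sx}\md x=\sqrt{\pi/s}\,e^{-2\sqrt{bs}}$. Taking $b=3+4i=(2+i)^2$ gives
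\begin{equation*}
\hat f(s)=\sqrt{\pi/s}\,e^{-4\sqrt s}\cos(2\sqrt s)+\bigO(e^{-s}),\qquad s\to+\infty.
\end{equation*}
So $\hat f$ changes sign between consecutive points $(k\pi/2)^2$ for all large $k$, and it has a real zero within $\bigO(\sqrt N)$ of $\gamma N$. Therefore $\Lambda_N\to\gamma$ and $\sigma_N(f)^{-1/N}\to\rho$. The constant in Corollary \ref{COR:univ} is sharp.

If the cosine is removed, the transform becomes $\sqrt{\pi/s}\,e^{-2\sqrt{3s}}+\bigO(e^{-\re s})$ for $\re s\geqslant1$. This is sectorially finite, so $\sigma_N^{1/N}\to1$, although the kernel still vanishes to infinite order at the origin.

\medskip
We finish with kernels that contain a delay, for which $V[f]$ is not injective on $L^2(0,1)$.

\begin{corollary}[Kernels with a delay]\label{COR:delay}
Let $0\neq f\in L^1(0,1)$ and $a=\min\operatorname{supp}f$. With $\lambda(a)=(1+\sqrt a)/(1-\sqrt a)$,
\begin{equation*}
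\lambda(a)\leqslant\liminf_{N\to\infty}\sigma_N(f)^{-1/N}\leqslant\limsup_{N\to\infty}\sigma_N(f)^{-1/N}\leqslant\rho\,\lambda(a).
\end{equation*}
If $\hat f$ is sectorially finite, then $\sigma_N(f)^{-1/N}\to\lambda(a)$.
\end{corollary}

\begin{proof}
On $[0,1]$, the convolution $f*g$ depends only on the values of $g$ on $[0,1-a]$. The Chebyshev polynomial $g(x)=T_N\bigl(2x/(1-a)-1\bigr)$ therefore satisfies $\|f*g\|\leqslant\|f\|_{L^1}$, while $\|g\|\geqslant g(1)/(N+1)\geqslant\lambda(a)^N/(2N+2)$. This is the lower bound.

Now put $f_a(x)=f(a+(1-a)x)$ and $g_a(x)=g((1-a)x)$. Then $0\in\operatorname{supp}f_a$, and
\begin{equation*}
(f*g)(a+(1-a)x)=(1-a)(f_a*g_a)(x),\qquad\hat f(s)=(1-a)e^{-as}\hat f_a((1-a)s).
\end{equation*}
By \eqref{cheb}, $\sigma_N(f)\geqslant(1-a)^{3/2}(N+1)^{-1}\lambda(a)^{-N}\sigma_N(f_a)$. The remaining claims follow from Corollary \ref{COR:univ} applied to $f_a$.
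\end{proof}

\section{Closing remarks}
Our results concern the full rectangular matrix $R$, and hence deconvolution by least squares. They describe the sensitivity of that problem and are independent of how the entries of $R$ are computed. Deleting rows cannot increase the smallest singular value. The upper bounds on $\sigma_N(f)$ therefore also hold for the square sections of $R$, but we make no such claim for the lower bounds.

Two questions are left open. When $M$ and $N$ are comparable, Theorem \ref{THM:worst} and the monotonicity of $\kappa$ show that $\kappa(M,N)$ grows exponentially, but the factor $e^{\bigO(M)}$ hides the exact base. When $0\in\operatorname{supp}f$ and $\hat f$ is sectorially finite, Theorem \ref{THM:fixed} shows that the decay of $\sigma_N(f)$ is subexponential, but it does not give the order.

\end{document}
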